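# When Is Double Sampling Necessary? A Distribution-Free Classification of Nested Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellman residual minimization, instrumental variable regression and conditional stochastic optimization all minimize a loss of a conditional mean. Saddle-point methods do this with one draw per context, provided that the dual class can represent the conditional means of the candidates. We determine what is possible when nothing is assumed about the distribution. Two draws per context give universal consistency for every continuous loss and every separable class. With one draw, we compute the smallest asymptotic excess risk that can be guaranteed for all such classes. It vanishes exactly for concave losses and equals $1/e$ for the square loss. Over convex classes there are three regimes: concave losses allow consistency, other convex losses allow every positive tolerance but not zero, and all remaining losses have a positive error floor. We also show that no algorithm drives the mean squared Bellman error to zero for every distribution of single transitions.

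## 1 Introduction

Nested risks appear in reinforcement learning [2], econometrics [9, 14] and stochastic optimization [5, 13]. A context $Z$ is drawn, followed by an observation $W$. A candidate $g$ from a class $\mathcal G$ is scored by

$$R(g)=\mathbb E\,\ell\big(\mathbb E[g(W)\mid Z]\big). \tag{1}$$

For the square loss, an unbiased estimate of (1) uses two independent draws of $W$ at the same context. Observational data usually supply only one. This is the double-sampling problem.

The standard remedy introduces a dual function of $Z$. Its guarantees assume that the dual class approximates the conditional means of all candidates. One might expect this assumption to become harmless when the primal and dual classes grow with the sample size. Ordinary regression is consistent for every distribution [17], so $R(g)$ can be estimated consistently from single draws for each fixed $g$. We ask whether $R$ can also be *minimized* consistently for every distribution, and how many draws per context this takes.

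We answer the question for every continuous loss. **First**, two draws always suffice, even for nonsmooth and nonconvex losses. **Second**, we give an exact formula for the worst-case price of having one draw, and we classify the losses for which convexity of $\mathcal G$ removes that price. **Finally**, we show that exact consistency fails for Bellman and instrumental variable residuals even when a zero-residual solution exists. All lower bounds hold along a fixed distribution as the sample size grows.

### 1.1 Examples of nested risks

**Example 1** (Bellman residual). We observe transitions $(S,Y,S')$ with reward $|Y|\le1$. For a discount $\gamma\in(0,1)$, the mean squared Bellman error is

$$\mathrm{BE}(f)=\mathbb E\Big[\mathbb E[f(S)-Y-\gamma f(S')\mid S]^2\Big].$$

Up to scaling, this is (1) with $Z=S$, $\ell(t)=t^2$ and $g=\frac{1-\gamma}2(f(S)-Y-\gamma f(S'))$, where $|f|\le1/(1-\gamma)$. The value function of any version of the transition kernel has zero error.

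**Example 2** (Instrumental variables). The model $\mathbb E[Y-f_0(X)\mid Z]=0$ leads to the projected error

$$\mathrm{PE}(f)=\mathbb E\Big[\mathbb E[f(X)-Y\mid Z]^2\Big].$$

For $|Y|,|f|\le1$, take $g=(f(X)-Y)/2$. Making this error small does not require $f_0$ to be identified.

**Example 3** (Voting over views). An object $Z$ has a label $Y\in\{\pm1\}$, and $X$ is a random view of it. A randomized classifier outputs a sign with mean $f(X)$. The error of a majority vote over three independent views is (1) with $g=Yf(X)$ and $\ell(t)=\frac12-\frac14(3t-t^3)$. This loss is neither convex nor concave.

### 1.2 Related work

**Methods with one draw.** Baird [2] identified the double-sampling problem. Antos et al. [1] removed the bias with an auxiliary function, and Dai et al. [5] gave a Fenchel dual formulation for convex losses. Liao et al. [14] and Dikkala et al. [9] analyze the resulting game for conditional moment equations. These guarantees require a closedness condition or contain an approximation error for the dual class. Smith and Ruszczyński [16] likewise learn an auxiliary model of the conditional mean. We use the dual objective of [5, 14], without such a condition.

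**Methods with several draws.** For general losses, sample average approximation lets the number of inner draws diverge [13]. Multilevel estimators use an unbounded random number of draws [11]. It is known that a bounded number suffices to estimate the variance of a conditional mean [18]. We use that fact to certify the error of the dual approximation.

**Lower bounds.** The closest work is Duan et al. [10], who separate single from double sampling for Bellman error minimization. Their lower bound concerns sample efficiency, and the hard instance may depend on the sample size. It does not decide whether an algorithm can converge on every fixed instance. The examples of Sutton and Barto [20, Section 11.6] hide the state behind features, whereas our contexts are fully observed. Boeken et al. [4] and Sutherland [19] prove pointwise impossibility results for a different task, conditional independence testing.

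**Techniques.** Hiding a variable in remote digits of another is an idea used by Shah and Peters [15]. Randomizing an infinite construction and applying Fatou's lemma is standard in slow-rate theorems [8]. Our diagonal argument is related to the theory of discernibility [7]. Selecting the first acceptable candidate goes back to Gold [12]. For the square loss, our threshold game is the minimax-regret pricing game of Bergemann and Schlag [3], whose value is $1/e$.

### 1.3 Notations

Let $K=[-1,1]^d$, with Euclidean norm $|\cdot|$. The loss $\ell:K\to\mathbb R$ is continuous and known, with range $[\ell_{\min},\ell_{\max}]$. Fix a continuous, concave, nondecreasing $\omega$ with $\omega(0)=0$ and $|\ell(x)-\ell(y)|\le\omega(|x-y|)$. Empirical means are written $\widehat{\mathbb E}$.

All sample spaces are standard Borel. Each embeds measurably in $[0,1]$, so in lower bounds we use any convenient context space in place of $[0,1]$.

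## 2 Learning a nested risk

### 2.1 Problem setup

Let $P$ be a law of $(Z,W)$ on $\mathcal Z\times\mathcal W$, and let $\mathcal G$ be a class of measurable maps $\mathcal W\to K$. Write

$$m_g(Z)=\mathbb E[g(W)\mid Z],\qquad R^*=\inf_{g\in\mathcal G}R(g).$$

**Assumption 1** (Separability). There is a sequence $g_1,g_2,\ldots\in\mathcal G$ that is dense in $\mathcal G$ in $L^1(Q)$ for every probability measure $Q$ on $\mathcal W$.

This assumption does not restrict $P$. It holds for countable classes. It also holds in Examples 1–3 with $f$ ranging over all measurable functions of the stated size: use rational-valued step functions on a countable generating algebra. Since $|R(g)-R(g')|\le\omega(\mathbb E|g-g'|)$, it implies $R^*=\inf_iR(g_i)$.

A *one-draw learner* observes $n$ independent copies of $(Z,W)$. A *two-draw learner* observes copies of $(Z,W,W')$, where $W$ and $W'$ are conditionally i.i.d. given $Z$. A learner may randomize. It returns $\widehat g_n\in\mathcal G$, jointly measurable in the data, the random seed and its argument.

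A learner is **$\varepsilon$-consistent** if

$$\limsup_{n\to\infty}\mathbb E R(\widehat g_n)\le R^*+\varepsilon\qquad\text{for every }P.$$

It is **universally consistent** if it is $0$-consistent.

### 2.2 Saddle-point formulation

Fix nested finite partitions $\mathcal I_n$ of $\mathcal Z$ that generate its $\sigma$-field and have at most $n^{1/4}$ cells. Let $\Pi_n$ denote conditional expectation given the cell of $Z$. Define

$$R_n(g)=\mathbb E\,\ell(\Pi_nm_g),\qquad \widehat R_n(g)=\sum_{I\in\mathcal I_n}\widehat p(I)\,\ell(\widehat m_g(I)).$$

Here $\widehat p(I)$ is the empirical frequency of $I$, and $\widehat m_g(I)$ is the average of $g(W)$ in that cell, or zero if the cell is empty.

For convex $\ell$, put $\ell^*(u)=\max_{x\in K}\{\langle u,x\rangle-\ell(x)\}$. Fenchel duality in each cell gives

$$\widehat R_n(g)=\sup_{u\text{ constant on cells}}\widehat{\mathbb E}\big[\langle u(Z),g(W)\rangle-\ell^*(u(Z))\big].$$

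Thus $\widehat R_n$ is the adversarial objective of [5, 14] with a piecewise constant dual player. The cellwise formula makes sense for every continuous loss. We denote its minimum by

$$\widehat v_n=\min_{i\le n}\widehat R_n(g_i).$$

## 3 Algorithms

### 3.1 One draw

Late candidates may have small estimated risk only because the partition cannot yet resolve their conditional means. We therefore prefer early candidates.

**Algorithm 1.** Given a threshold $\tau\ge\widehat v_n$, return $g_{i(\tau)}$, where $i(\tau)$ is the least $i\le n$ with $\widehat R_n(g_i)\le\tau$.

The right threshold depends on how far a risk can rise when the context is refined. Call $K$-valued variables $(M,M')$ a *martingale pair* if $\mathbb E[M'\mid M]=M$. For $v\in[\ell_{\min},\ell_{\max}]$, define

$$U(v)=\sup\{\mathbb E\ell(M'):(M,M')\text{ a martingale pair},\ \mathbb E\ell(M)=v\}.$$

**Lemma 3.1.** The function $U$ is continuous, concave and nondecreasing, and $v\le U(v)\le\ell_{\max}$. The supremum is attained by a finitely valued pair. Moreover, $U(v)=v$ for all $v$ if and only if $\ell$ is concave.

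Let $c(v)$ be the largest $c\in[v,U(v)]$ such that

$$\int_v^c\frac{d\tau}{U(\tau)-\tau}\le1.$$

Let $\nu_v$ be the probability law with density $1/(U(\tau)-\tau)$ on $(v,c(v))$ and its remaining mass at $v$. The density is locally bounded on $[v,U(v))$, so there can be an atom only when $c(v)=U(v)$.

### 3.2 Two draws

A second draw measures what the partition misses. Put

$$\widehat D_n(g)=\Big(\widehat{\mathbb E}\langle g(W),g(W')\rangle-\sum_{I\in\mathcal I_n}\widehat p(I)|\widehat m_g(I)|^2\Big)_+.$$

This estimates

$$D_n(g)=\mathbb E|m_g|^2-\mathbb E|\Pi_nm_g|^2=\mathbb E|m_g-\Pi_nm_g|^2.$$

**Algorithm 2.** Return the first minimizer of $\widehat R_n(g_i)+\omega\big(\widehat D_n(g_i)^{1/2}\big)$ over $i\le n$.

## 4 Main results

**Theorem 4.1** (Two draws suffice). Under Assumption 1, for every continuous $\ell$ and every $P$, Algorithm 2 satisfies $R(\widehat g_n)\to R^*$ almost surely.

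A third draw is therefore never needed for consistency. For one draw, define

$$\Lambda(\ell)=\sup_{c\in[\ell_{\min},\ell_{\max}]}\int_{\ell_{\min}}^c\frac{(U(\tau)-c)_+}{U(\tau)-\tau}\,d\tau, \tag{2}$$

with the convention $0/0=0$.

**Theorem 4.2** (Exact price of one draw). Let $\ell$ be continuous.

1. Under Assumption 1, Algorithm 1 with $\tau\sim\nu_{\widehat v_n}$ is $\Lambda(\ell)$-consistent.
2. Let $\mathcal Z=[0,1]$ and $\mathcal W=K^{\mathbb N}$, and let $\mathcal G$ consist of the coordinate maps. No one-draw learner is $\varepsilon$-consistent for any $\varepsilon<\Lambda(\ell)$.

By Lemma 3.1, $\Lambda(\ell)=0$ exactly when $\ell$ is concave. For $\ell(t)=t^2$ or $\ell(t)=|t|$ on $[-1,1]$, any $M$ can be spread to $\{\pm1\}$. Hence $U\equiv1$ and

$$\Lambda(\ell)=\sup_{0\le c<1}(1-c)\log\frac1{1-c}=\frac1e.$$

### 4.1 Convex classes

**Assumption 2** (Convexity). The class $\mathcal G$ is convex.

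Examples 1–3 satisfy this assumption. Our lower bounds use the class

$$\mathcal G_{\rm lin}=\big\{(x,a,b)\mapsto b+af(x)\ :\ f:[-1,1]\to[-1,1]\text{ measurable}\big\},$$

defined on triples with $x\in[-1,1]$ and $b\pm a\in K$. It satisfies both assumptions.

**Theorem 4.3** (Trichotomy). In the positive statements below, let Assumptions 1 and 2 hold. In the negative statements, take $\mathcal G=\mathcal G_{\rm lin}$ and $\mathcal Z=[0,1]$.

1. If $\ell$ is concave, Algorithm 1 with $\tau=\widehat v_n$ is universally consistent.
2. If $\ell$ is convex and not affine, Algorithm 1 with $\tau=\widehat v_n+\varepsilon$ is $\varepsilon$-consistent for every $\varepsilon>0$. No one-draw learner is universally consistent.
3. If $\ell$ is neither convex nor concave, there is $\varepsilon_0>0$ such that no one-draw learner is $\varepsilon_0$-consistent.

In cases 1 and 2, $\widehat v_n\to R^*$ almost surely. In case 3, no one-draw estimator of $R^*$ converges to it in probability for every $P$.

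In case 2, the optimal value can be learned and every fixed tolerance can be reached. Yet no rule for sending the tolerance to zero works for all distributions, even if the rule depends on the data.

### 4.2 Well-specified residuals

The failure of exact consistency persists when the optimal value is known to be zero. Here a learner may return any bounded measurable function, with no common bound on its outputs.

**Theorem 4.4.** Let the state, regressor and instrument spaces be $[0,1]$.

1. For every $\gamma\in(0,1)$, no one-draw learner has $\mathrm{BE}(\widehat f_n)\to0$ in probability for every law of $(S,Y,S')$ with $|Y|\le1$.
2. No one-draw learner has $\mathrm{PE}(\widehat f_n)\to0$ in probability for every law of $(X,Y,Z)$ with $|Y|\le1$ that admits a solution $|f_0|\le1$.

The proof gives more. A learner that is consistent on an explicit family of stochastic systems must satisfy

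$$\sup_P\limsup_n\mathbb E\min\{1,\mathrm{BE}(\widehat f_n)^{1/2}\}\ge\gamma/4,$$

where the supremum is over systems with *deterministic* rewards and transitions.

## 5 Proof sketch

We state the key lemmas here. Complete proofs are in the appendices.

### 5.1 Upper bounds

Sampling error is uniformly small over the first $n$ candidates.

**Lemma 5.1.** Almost surely, $\max_{i\le n}|\widehat R_n(g_i)-R_n(g_i)|\to0$. With two draws, also $\max_{i\le n}|\widehat D_n(g_i)-D_n(g_i)|\to0$. For each fixed $g$, we have $D_n(g)\to0$ and

$$|R(g)-R_n(g)|\le\omega\big(D_n(g)^{1/2}\big). \tag{3}$$

A threshold above $R^*$ selects among finitely many candidates, whose estimates have converged. A lower threshold may select a misleading candidate, and $U$ bounds the damage.

**Lemma 5.2** (Threshold rule). Fix $\eta>0$. Almost surely, for all large $n$, we have $\widehat v_n\le R^*+\eta$ and

$$R(g_{i(\tau)})\le\tau+\eta\quad\text{for all }\tau\ge R^*+\eta,$$
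$$R(g_{i(\tau)})\le U(\tau)+\eta\quad\text{for all }\tau\in[\widehat v_n,\ell_{\max}].$$

In the convex case, the value of the game locates $R^*$.

**Lemma 5.3** (No duality gap). If $\ell$ and $\mathcal G$ are convex, then $\inf_{g\in\mathcal G}R_n(g)\to R^*$.

### 5.2 Lower bounds

We reveal information about $W$ at unknown positions in the context. Let $V$ be a random element and $\mathcal A$ a finite alphabet. For levels $j=1,\ldots,L$ and $t\ge1$, let $y_{j,t}\in\mathcal A$ be measurable functions of $V$.

A *planting* is an injection

$$\pi:\{(j,t):t\le s_j\}\to\mathbb N,\qquad s_j\in\{0,1,\ldots,\infty\}.$$

It defines a sequence $\Omega\in\mathcal A^{\mathbb N}$ with $\Omega_{\pi(j,t)}=y_{j,t}$. All other entries are i.i.d. uniform and independent of $V$. Write $\mathbb E_\pi$ for expectation over i.i.d. copies of $(V,\Omega)$. The planting has *type* $k\in\{0,\ldots,L\}$ if $s_j=\infty$ exactly for $j\le k$.

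**Lemma 5.4** (Planting). Let $F_{k,n}$, for $0\le k\le L$ and $n\ge1$, be uniformly bounded measurable functions of $n$ copies of $(V,\Omega)$. If $\sum_kF_{k,n}\ge c$ everywhere for every $n$, then

$$\sum_{k=0}^L\ \sup_{\pi\text{ of type }k}\ \limsup_n\mathbb E_\pi F_{k,n}\ge c.$$

Random seeds can be integrated out, so the lemma covers randomized learners.

When $L=1$, we drop the level index and call the two types *finite* and *full*. Taking $F_{0,n}=-F_n$ and $F_{1,n}=F_n$ gives

$$\liminf_n\mathbb E_\pi F_n\ge c\ \text{ for all finite }\pi
\quad\Longrightarrow\quad
\sup_{\pi\text{ full}}\limsup_n\mathbb E_\pi F_n\ge c. \tag{4}$$

Under a finite planting, a good learner must exploit a direction that the context has not revealed. A full planting makes that direction costly. The last lemma supplies the curvature needed to do this for a general loss.

**Lemma 5.5** (Smoothing). If $\ell$ is not concave, there are $\kappa>0$, $a\in\mathbb R^d$ and a random vector $M$ with $M\pm a\in K$ such that $\varphi(t)=\mathbb E\ell(M+ta)$ is smooth and $2\kappa\le\varphi''\le4\kappa$ on $[-1,1]$. Consequently,

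$$\Delta(t):=\tfrac12\big(\varphi(t)+\varphi(-t)\big)-\varphi(0)\in[\kappa t^2,\,2\kappa t^2].$$

## 6 Conclusions

Universal consistency over all separable classes takes one draw per context when the loss is concave, and exactly two otherwise. With one draw, the worst-case price is $\Lambda(\ell)$. Convexity of both the loss and the class reduces this price to any positive number.

The results are asymptotic, and the algorithms enumerate candidates. The hard distributions are irregular, and the hard Bellman instance has successor states that the sampled states do not cover. In case 3 of Theorem 4.3, we show that the floor is positive and at most $\Lambda(\ell)$, but we do not determine its value.

## Broader Impact

Residual objectives are used to select policies and causal models. Our results show that a small fitted adversarial loss need not certify a small true residual, even with universal approximators and unlimited data. Repeated measurements at the same context supply the missing check.

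## Appendix A Proofs of lemmas

### A.1 Proof of Lemma 3.1

Let $G$ be the convex hull of the graph of $\ell$, and put

$$\Gamma=\operatorname{conv}\{(\ell(x),y):(x,y)\in G\}.$$

Both sets are compact. For a martingale pair, $(M,\mathbb E[\ell(M')\mid M])\in G$ almost surely, so $(\mathbb E\ell(M),\mathbb E\ell(M'))\in\Gamma$. Conversely, expanding the two convex hulls represents each point of $\Gamma$ by a finitely valued martingale pair.

Thus $U$ is the upper boundary of $\Gamma$, and the supremum is attained as claimed. It is concave and upper semicontinuous on an interval, hence continuous. Constant pairs give $U(v)\ge v$, and clearly $U\le\ell_{\max}$. So $U$ is maximal at the right endpoint, and concavity makes it nondecreasing.

If $\ell$ is concave, Jensen's inequality gives $U(v)=v$. Conversely, if $U(v)=v$ for all $v$, pairs with constant $M$ give $\mathbb E\ell(M')\le\ell(\mathbb EM')$ for every $M'$. Hence $\ell$ is concave. ∎

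### A.2 Proof of Lemma 5.1

Consider the empirical means of $\mathbf 1_I(Z)$, of the coordinates of $\mathbf 1_I(Z)g_i(W)$, and of $\langle g_i(W),g_i(W')\rangle$, for $I\in\mathcal I_n$ and $i\le n$. There are polynomially many, and all summands are bounded by $d$. By Hoeffding's inequality and Borel–Cantelli, almost surely they are eventually all within $n^{-1/3}$ of their expectations.

Let $p(I)$ and $\overline m_g(I)$ be the population cell probability and cell mean. For $g=g_i$,

$$p\,|\widehat m_g-\overline m_g|\le|p-\widehat p|\,|\widehat m_g|+|\widehat p\,\widehat m_g-p\,\overline m_g|\le2\sqrt d\,n^{-1/3}.$$

Summing over cells and using concavity of $\omega$ gives

$$|\widehat R_n(g_i)-R_n(g_i)|\le\|\ell\|_\infty n^{-1/12}+\omega\big(2\sqrt d\,n^{-1/12}\big).$$

The same argument applies with $|\cdot|^2$ in place of $\ell$. Together with $\mathbb E\langle g(W),g(W')\rangle=\mathbb E|m_g|^2$, it proves the claim for $\widehat D_n$.

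Martingale convergence gives $D_n(g)\to0$. Jensen's inequality gives (3). ∎

### A.3 Proof of Lemma 5.2

Choose $i_0$ with $R(g_{i_0})<R^*+\eta$. By Lemma 5.1, eventually $\widehat R_n(g_{i_0})<R^*+\eta$, and $|\widehat R_n(g_i)-R(g_i)|\le\eta$ for all $i\le i_0$. This bounds $\widehat v_n$. Every $\tau\ge R^*+\eta$ then has $i(\tau)\le i_0$, which proves the first inequality.

The pair $(\Pi_nm_g,m_g)$ is a martingale pair, so $R(g)\le U(R_n(g))$. Lemma 5.1 and uniform continuity of $U$ show that eventually $R(g_i)\le U(\widehat R_n(g_i))+\eta$ for all $i\le n$. Monotonicity of $U$ gives the second inequality. ∎

### A.4 Proof of Lemma 5.3

By Jensen's inequality, $R_j\le R_n\le R$ for $j\le n$. Hence $\inf_{\mathcal G}R_n$ increases to some $r\le R^*$. Choose $h_n\in\mathcal G$ with $R_n(h_n)\to r$.

Bounded sequences in a Hilbert space have weakly convergent subsequences, and the weak and norm closures of a convex set agree [6, Chapter 3]. So, along a subsequence, $m_{h_n}$ converges weakly in $L^2$ to some $m$ in the norm closure of $\{m_g:g\in\mathcal G\}$. In particular, $\mathbb E\ell(m)\ge R^*$.

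For fixed $j$, weak convergence implies convergence of the finitely many cell means. Along the subsequence,

$$\mathbb E\ell(\Pi_jm)=\lim_nR_j(h_n)\le\lim_nR_n(h_n)=r.$$

Letting $j\to\infty$ gives $\mathbb E\ell(m)\le r$. Thus $r=R^*$. ∎

### A.5 Proof of Lemma 5.4

After a common affine rescaling, assume $0\le F_{k,n}\le1$. Let $c_k$ be the $k$th supremum in the statement, and fix $\eta>0$.

**Random plantings.** A *schedule* $\sigma$ is a finite or infinite sequence of pairs $(j,N)$, each specifying a level and a length. Allocate consecutive disjoint blocks of $\mathbb N$ with these lengths. In the $t$th block of level $j$, plant $y_{j,t}$ at a uniform position, independently across blocks.

Write $\mathbb E_\sigma$ for expectation when this planting is drawn once and then used for the whole sample. All plantings drawn from one schedule have the same values $s_j$. If they have type $k$, the reverse Fatou lemma gives

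$$\limsup_n\mathbb E_\sigma F_{k,n}\le c_k. \tag{5}$$

**Long blocks are hard to detect.** Suppose $\sigma'$ extends a finite schedule $\sigma$ by blocks of lengths $N_1,N_2,\ldots$. Call $\sum_iN_i^{-1/2}$ the *cost* of the extension. For every $[0,1]$-valued function $F$ of $n$ observations,

$$|\mathbb E_{\sigma'}F-\mathbb E_\sigma F|\le|\mathcal A|^{n/2}\sum_iN_i^{-1/2}. \tag{6}$$

To prove this, condition on $V_1,\ldots,V_n$. The blocks are then independent under both schedules, and only the new blocks differ in law. Under $\sigma$, a new block is a uniform $n\times N$ array. Under $\sigma'$, one uniformly chosen column is replaced by a fixed vector in $\mathcal A^n$.

The likelihood ratio is $|\mathcal A|^n$ times the fraction of columns equal to that vector. It has mean one and variance $(|\mathcal A|^n-1)/N$. The total variation distance for the block is therefore at most $(|\mathcal A|^n/N)^{1/2}$. Summing over blocks proves (6).

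**Induction over levels.** Call $(\sigma,n)$ *$k$-good* if $\mathbb E_\sigma F_{i,n}<c_i+\eta$ for all $i\le k$. We prove the following claim.

> For every finite $\sigma$, every $n_0$ and every $\delta>0$, there are $n\ge n_0$ and a finite extension $\sigma'$ of cost at most $\delta$, adding only levels at most $k$, such that $(\sigma',n)$ is $k$-good.

For $k=0$, take $\sigma'=\sigma$ and use (5).

Assume the claim for $k-1$. Start with $\sigma_0=\sigma$ and $\delta_0=\delta$. In round $r\ge1$, do the following.

1. Append to $\sigma_{r-1}$ one block of each level $1,\ldots,k$, at total cost at most $\delta_{r-1}/4$.
2. Apply the induction hypothesis with cost at most $\delta_{r-1}/4$. This gives a $(k-1)$-good pair $(\sigma_r,n_r)$ with $n_r\ge n_0+r$.
3. Using (6), choose $0<\delta_r\le\delta_{r-1}/2$ so that every extension of $\sigma_r$ of cost at most $\delta_r$ remains $(k-1)$-good at $n_r$.

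The rounds after round $r$ cost at most $\sum_{q>r}\delta_{q-1}/2\le\delta_r$. The limiting schedule $\sigma_\infty$ therefore has cost at most $\delta$ and is $(k-1)$-good at every $n_r$. Its plantings have type $k$, so by (5), $(\sigma_\infty,n_r)$ is $k$-good for some $r$. By (6), $(\sigma_q,n_r)$ is also $k$-good for large $q$. This proves the claim.

An $L$-good pair now gives $c\le\sum_kc_k+(L+1)\eta$. Let $\eta\to0$. ∎

### A.6 Proof of Lemma 5.5

Since $\ell$ is continuous and not concave, there are interior points $x\pm y$ of $K$ with $\ell(x+y)+\ell(x-y)>2\ell(x)$. Let $\zeta$ have a smooth density supported on a sufficiently small ball about zero. Then $z\mapsto\mathbb E\ell(z+\zeta)$ is smooth near the segment $[x-y,x+y]$ and satisfies the same strict inequality.

Its second derivative in direction $y$ is therefore positive at some point $x_0$ of the segment. Take $M=x_0+\zeta$, let $a$ be a sufficiently small positive multiple of $y$, and put $\kappa=\varphi''(0)/3$. Continuity of the second derivative gives the bounds on $\varphi''$. Taylor's theorem gives those on $\Delta$. ∎

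## Appendix B Proofs of theorems

### B.1 Proof of Theorem 4.1

By Lemma 5.1, almost surely the criterion of Algorithm 2 is within $o(1)$ of

$$R_n(g_i)+\omega\big(D_n(g_i)^{1/2}\big),$$

uniformly over $i\le n$. By (3), this quantity is at least $R(g_i)$. For fixed $i$, it converges to $R(g_i)$. Hence $\limsup_nR(\widehat g_n)\le R(g_i)$ for every $i$. Take the infimum over $i$. ∎

### B.2 Proof of Theorem 4.2

**Upper bound.** Fix $\eta>0$ and put $r=R^*+\eta$. Work at a sample size where Lemma 5.2 holds. Write $v=\widehat v_n\le r$, $c=c(v)$ and $\alpha=\nu_v(\{v\})$. That lemma gives

$$\begin{aligned}
\mathbb E[R(\widehat g_n)\mid\text{data}]-\eta
&\le\int\tau\,d\nu_v+\int_{\tau<r}(U(\tau)-\tau)\,d\nu_v\\
&\le\int\tau\,d\nu_v+\alpha(U(v)-v)+r-v.
\end{aligned}$$

Since $\alpha>0$ implies $c=U(v)$,

$$\int\tau\,d\nu_v+\alpha(U(v)-v)=c-\int_v^c\frac{c-\tau}{U(\tau)-\tau}\,d\tau.$$

Also $U(\tau)\ge U(v)\ge c$ on $[v,c]$. It follows that

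$$\mathbb E[R(\widehat g_n)\mid\text{data}]
\le r+\eta+\int_v^c\frac{U(\tau)-c}{U(\tau)-\tau}\,d\tau
\le R^*+2\eta+\Lambda(\ell).$$

Apply the reverse Fatou lemma and let $\eta\to0$.

**Lower bound.** Fix $c$ for which the integral in (2) is positive, and put $v=\inf\{\tau:U(\tau)>c\}$. Then $v<c$ and $U(v)\ge c$. Choose a grid

$$v=a_1<\cdots<a_L<a_{L+1}=c.$$

For each $j\le L$, Lemma 3.1 gives a finitely valued martingale pair with $\mathbb E\ell(M_j)=a_j$ and $\mathbb E\ell(M_j')=U(a_j)$. Draw $M_1,\ldots,M_L$ independently. Given them, draw all $y_{j,t}$ independently, each from the conditional law of $M_j'$ given $M_j$. These variables form $V$, and the $y_{j,t}$ take values in a finite alphabet.

Set $Z=(M_1,\ldots,M_L,\Omega)$. Let the coordinates of $W$ list all $y_{j,t}$ and one constant whose loss is $c$. Assign level $L+1$ to this constant.

Candidate $(j,t)$ has conditional mean $y_{j,t}$ if it is planted, and $M_j$ otherwise. Its risk is accordingly $U(a_j)$ or $a_j$. Under a planting of type $k$, we therefore have $R^*\le a_{k+1}$, and a candidate of level $j$ has excess risk at least

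$$\rho_k(j)=a_j+(U(a_j)-a_j)\mathbf 1\{j\le k\}-a_{k+1}.$$

For $j\le L$, put $q_j=(c-a_j)/(U(a_j)-a_j)$. These numbers lie in $(0,1]$ and are nonincreasing, because

$$\frac1{q_j}=1+\frac{U(a_j)-c}{c-a_j}.$$

Hence there are probability weights $w_0,\ldots,w_L$ with $\sum_{k\ge j}w_k=q_j$ for $1\le j\le L$. For every level $j$, including $L+1$,

$$\sum_kw_k\rho_k(j)=c-\sum_kw_ka_{k+1}=\sum_{i=1}^L(1-q_i)(a_{i+1}-a_i). \tag{7}$$

Suppose a learner is $\varepsilon$-consistent, and let $J_n$ be the level it selects. Apply Lemma 5.4 to $F_{k,n}=w_k\rho_k(J_n)$. The $k$th supremum is at most $w_k\varepsilon$, so $\varepsilon$ is at least the right side of (7).

That expression is a Riemann sum for the bounded monotone function $(U(\tau)-c)/(U(\tau)-\tau)$ on $[v,c)$. The integrand in (2) vanishes below $v$. Refining the grid and taking the supremum over $c$ gives $\varepsilon\ge\Lambda(\ell)$. ∎

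### B.3 Proof of Theorem 4.3

**Positive statements.** If $\ell$ is concave, then $U(\tau)=\tau$. Lemma 5.2 with $\tau=\widehat v_n$ gives, eventually,

$$R^*\le R(\widehat g_n)\le\widehat v_n+\eta\le R^*+2\eta.$$

Thus both $R(\widehat g_n)$ and $\widehat v_n$ converge to $R^*$ almost surely.

If $\ell$ is convex, Lemmas 5.1 and 5.3 give $\liminf_n\widehat v_n\ge R^*$. With Lemma 5.2, this shows $\widehat v_n\to R^*$. For $\eta<\varepsilon$, the threshold $\widehat v_n+\varepsilon$ eventually exceeds $R^*+\eta$. Lemma 5.2 then gives $\limsup_nR(\widehat g_n)\le R^*+\varepsilon$ almost surely.

Risks are bounded, so both conclusions also hold in expectation.

**Notation for the negative statements.** Let $B_1,B_2,\ldots$ and $\xi$ be independent uniform signs. Then $X=\sum_t2^{-t}B_t$ is uniform on $[-1,1]$. Identify a member of $\mathcal G_{\rm lin}$ with its function $f$, and write

$$f_s=\mathbb E[f(X)\mid B_1,\ldots,B_s],\qquad f_\infty=f(X),\qquad\|f\|^2=\mathbb Ef(X)^2.$$

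We use one level, and $s$ denotes the number of planted symbols.

**Case 2.** The loss is not concave, so take $M,a,\kappa,\varphi,\Delta$ from Lemma 5.5. Replacing $a$ by $-a$ if necessary, assume $\varphi'(0)\ge0$. Then $\varphi'\ge\kappa/2$ on $[1/4,3/4]$. Choose $p\in(0,1)$ with

$$(1-p)\kappa-p(\ell_{\max}-\ell_{\min})\ge\kappa/2.$$

Let $T\sim\mathrm{Bernoulli}(p)$, with $T,M,\xi,B$ independent. Set $Z=(T,M,\xi,\Omega)$, and define

$$\begin{array}{lll}
T=0:&W=(X,\ \xi a,\ M),&y_t=B_t,\\
T=1:&W=(X,\ -Xa/2,\ M+a/2),&y_t=1.
\end{array}$$

Both triples lie in the domain of $\mathcal G_{\rm lin}$. The risk is

$$R(f)=(1-p)\big(\varphi(0)+\mathbb E\Delta(f_s)\big)+p\,\varphi\big(\tfrac12-\tfrac12\mathbb E[Xf(X)]\big). \tag{8}$$

The argument of the last $\varphi$ lies in $[1/4,3/4]$.

Suppose $s<\infty$. The first $s$ digits divide $[-1,1]$ into $2^s$ intervals. On each interval, let $f^\sharp$ equal $-1$ to the left of a point $\theta$ and $+1$ to its right. Choose $\theta$ so that $f^\sharp$ and $f$ have the same mean on that interval. Then $f^\sharp_s=f_s$, and for every $\delta>0$,

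$$\begin{aligned}
\mathbb E[X(f^\sharp-f)]
&=\mathbb E[(X-\theta)(f^\sharp-f)]\\
&\ge\mathbb E\big[|X-\theta|(1-|f|)\big]\\
&\ge\delta\big(1-\mathbb E|f|-2^s\delta\big).
\end{aligned}$$

The last step uses $\Pr(|X-\theta|<\delta)\le2^s\delta$. The middle expression is nonnegative, so (8) and the bound on $\varphi'$ give

$$R(f)-R^*\ge R(f)-R(f^\sharp)\ge\frac{p\kappa\delta}4\big(1-\mathbb E|f|-2^s\delta\big).$$

Since $\delta$ is arbitrary, a universally consistent learner has $\mathbb E|\widehat f_n(X)|\to1$, where the expectation covers both the sample and a fresh $X$. As $f^2\ge2|f|-1$, it follows that $\mathbb E_\pi\|\widehat f_n\|^2\to1$ for every finite planting. By (4),

$$\sup_{\pi\text{ full}}\limsup_n\mathbb E_\pi\|\widehat f_n\|^2=1.$$

Under a full planting, however, (8) gives

$$R(f)-R^*\ge R(f)-R(0)\ge(1-p)\kappa\|f\|^2-p(\ell_{\max}-\ell_{\min}).$$

The supremum of the limiting excess risks is therefore at least $\kappa/2$, a contradiction.

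**Case 3.** Apply Lemma 5.5 to $\ell$ and to $-\ell$. This gives $(M_+,a_+)$ and $(M_-,a_-)$ whose symmetrized increments, both computed for $\ell$, satisfy

$$\Delta_+(t)\ge\kappa_+t^2,\qquad-2\kappa_-t^2\le\Delta_-(t)\le-\kappa_-t^2.$$

Choose probabilities $p_++p_-=1$ and $\kappa>0$ with $p_+\kappa_+=4\kappa$ and $p_-\kappa_-=\kappa$. Draw $T\in\{+,-\}$ with these probabilities, with $T,M_+,M_-,\xi,B$ independent. Put

$$W=(X,\ \xi a_T,\ M_T),\qquad Z=\big(T,\ M_T,\ \xi,\ B_1\mathbf 1\{T=-\},\ \Omega\big).$$

Let $y_t=B_t$ if $T=+$, and $y_t=B_{t+1}$ if $T=-$. The value $r_0=R(0)$ does not depend on the planting, and

$$R(f)-r_0=p_+\mathbb E\Delta_+(f_s)+p_-\mathbb E\Delta_-(f_{s+1}).$$

For finite $s$, this is at least $-2\kappa\|f\|^2$. It is at most $-\kappa$ when $f(X)=B_{s+1}$. For $s=\infty$, it is at least $2\kappa\|f\|^2$. Consequently,

$$\begin{array}{lll}
\text{finite planting:}&R^*\le r_0-\kappa,&R(f)-R^*\ge\kappa-2\kappa\|f\|^2,\\
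\text{full planting:}&R^*=r_0,&R(f)-R^*\ge2\kappa\|f\|^2.
\end{array}$$

The two lower bounds on excess risk sum to $\kappa$. Lemma 5.4 shows that $\varepsilon$-consistency requires $2\varepsilon\ge\kappa$, so we may take $\varepsilon_0=\kappa/3$.

Finally, suppose an estimator $\widehat r_n$ of $R^*$ is consistent under all finite plantings. Apply (4) to $\mathbf 1\{\widehat r_n\le r_0-\kappa/2\}$. It follows that the estimator is inconsistent under some full planting. ∎

### B.4 Proof of Theorem 4.4

**Construction.** Let $H$ be uniform on $\{1,2\}$, let $\Pr(T=t)=2^{-t}$ for $t\ge1$, and let $B$ be a sequence of uniform signs, all independent. Use one level, the alphabet $\{\pm1\}^2$, and

$$y_t=(B_t,\beta_t),\qquad\beta_t=+1\iff H=2\text{ and }T=t.$$

Write the planted sequence as a pair of sign sequences $\Omega=(A,C)$. With a distinguished state $\dagger$, define

$$\begin{array}{llll}
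H=1:&S=(1,A,C),&Y=0,&S'=(2,B,C),\\
H=2:&S=(2,B,C),&Y=B_T,&S'=\dagger.
\end{array}$$

Train the learner on the first $n-1$ observations. On the last observation, evaluate

$$F_n=\mathbf 1\{H=1\}\min\big\{1,\ |\widehat f_{n-1}(S)-\gamma\widehat f_{n-1}(S')|\big\}.$$

**Finite plantings.** Suppose $s$ symbols are planted. The event $\{H=2,\ T>s\}$ has probability $2^{-s-1}$. It is determined by $S$, since it says that $S$ is in layer 2 and $C_{\pi(t)}=-1$ for all $t\le s$. On this event,

$$\mathbb E[Y\mid S]=h_s(B):=\sum_{t>s}2^{s-t}B_t.$$

The law of $S$ given this event equals the law of $S'$ given $H=1$. Therefore $e_f=f(S')-\gamma f(\dagger)-h_s(B)$ satisfies

$$\mathbb E[e_f^2\mid H=1]\le2^{s+1}\,\mathrm{BE}(f). \tag{9}$$

Given $H=1$, the variable $h_s(B)$ is uniform on $[-1,1]$ and independent of $S$. For every real $u$,

$$\mathbb E\min\{1,|u-\gamma h_s(B)|\}\ge\int_0^\gamma(1-x/\gamma)\,dx=\gamma/2. \tag{10}$$

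Now write

$$f(S)-\gamma f(S')=\big(f(S)-\gamma^2f(\dagger)\big)-\gamma h_s(B)-\gamma e_f.$$

Equations (9) and (10), with subadditivity of $\min\{1,|\cdot|\}$, imply

$$\mathbb E_\pi F_n\ge\frac\gamma4-\frac12\,\mathbb E\min\Big\{1,\big(2^{s+1}\mathrm{BE}(\widehat f_{n-1})\big)^{1/2}\Big\}.$$

Consistency thus forces $\liminf_n\mathbb E_\pi F_n\ge\gamma/4$.

**Full plantings.** In layer 1, $B_t=A_{\pi(t)}$ for all $t$. In layer 2, $T$ is the unique $t$ with $C_{\pi(t)}=+1$. Hence $(Y,S')$ is a function of $S$, and

$$\mathrm{BE}(f)=\mathbb E\big(f(S)-Y-\gamma f(S')\big)^2.$$

It follows that $\mathbb E_\pi F_n\le\mathbb E\min\{1,\mathrm{BE}(\widehat f_{n-1})^{1/2}\}$. By (4), the supremum over full plantings of the limit superior of the right side is at least $\gamma/4$. This proves part 1.

**Instrumental variables.** Use the same construction with $Z=S$ and $X=(B,C)$, and put $h_\infty=0$. Define $f_0(B,C)=B_t$ if $t$ is the least planted index with $C_{\pi(t)}=+1$. If there is no such index, define $f_0(B,C)=h_s(B)$.

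In layer 2, $f_0(X)=\mathbb E[Y\mid Z]$. In layer 1, $\mathbb E[f_0(X)\mid Z]=0=Y$. So $f_0$ is a solution bounded by one under every planting.

Under a finite planting, the argument for (9) gives

$$\mathbb E\big[(f(X)-h_s(B))^2\mid H=1\big]\le2^{s+1}\,\mathrm{PE}(f).$$

Take $F_n=\mathbf 1\{H=1\}\min\{1,|\widehat f_{n-1}(X)|\}$. Consistency and (10), with $u=0$ and $\gamma=1$, give $\liminf_n\mathbb E_\pi F_n\ge1/4$.

Under a full planting, $(X,Y)$ is a function of $Z$, so $\mathbb E_\pi F_n\le\mathbb E\min\{1,\mathrm{PE}(\widehat f_{n-1})^{1/2}\}$. Applying (4) proves part 2. ∎
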